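\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the asymptotics of differentially private estimation in directed network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Hu and Li (2022) state that, in a general class of directed network models, the moment estimator computed from a bi-degree sequence with discrete Laplace noise is uniformly consistent and asymptotically normal. Their argument rests on an entrywise approximation to the inverse Jacobian and on a convergence theorem for Newton's method. We give a self-contained proof that uses neither. Its main step is an elementary bound on the range of a vector in terms of its graph Laplacian. The central limit theorem is obtained under the original conditions. The original consistency rate holds for every fixed privacy level, but it fails if the privacy parameter tends to zero too quickly. We prove it under a condition on the noise that we also show to be necessary. The Probit model serves as an example.
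\end{abstract}

\section{Introduction}

The degrees of a network can disclose sensitive relationships, so they are often published only after noise has been added. Differential privacy \citep{Dwork} prescribes the amount of noise. \citet{KS} studied the resulting inference problem in the $\beta$-model. \citet{Yan} studied it in the directed $p_0$ model and found that the noise adds a term to the asymptotic variance. \citet{PHL}, hereafter PHL, extended Yan's results to a general mean function.

PHL follow the method of \citet{YLZ}, which descends from \citet{SY}. The inverse of the Jacobian is approximated entrywise by an explicit matrix. This approximation is fed into a convergence theorem for Newton's method, and is then used again to control the remainders in the central limit theorem. Both tools are imported from \citet{YLZ}, who prove them in a separate supplement. The method remains in use; see \citet{WWY}.

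This paper replaces both tools by one inequality, Lemma \ref{lem:osc}, whose proof takes two paragraphs. After a change of sign, the Jacobian is the Laplacian $L$ of a dense bipartite graph with weights at least $m$, and the inequality reads
\[
\max_p x_p-\min_p x_p\le \frac{24}{nm}\,\|Lx\|_\infty .
\]
We apply it twice. Applied to the Taylor remainder, it gives existence and consistency through Brouwer's theorem. Applied to the error of the guess ``residual divided by diagonal entry'', it gives the linear expansion behind the central limit theorem. No entry of an inverse matrix has to be estimated.

Several of these ideas have precedents. \citet{HLW} bounded the $\ell_\infty$ norm of the inverse of a symmetric diagonally dominant matrix by means of its smallest entry, with applications to undirected networks. Their theorem needs all entries to be positive, which fails here. For the Bradley--Terry model, \citet{Chen} and \citet{HLX} treat the Hessian as a Laplacian, and the latter paper perturbs around a single Newton step, as we do. Its Lemma 2, proved by level sets for general graphs, yields our inequality by duality with an extra factor $\log n$. \citet{GSZ} obtain entrywise expansions with the same kind of leading term. Averaging over paths is familiar from Poincar\'e inequalities \citep{DS}, and solving estimating equations by Brouwer's theorem is standard; see \citet{LX} for a recent instance.

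Section \ref{sec:main} states the results, including a correction that PHL's consistency theorem requires. Section \ref{sec:app} treats the Probit model and Section \ref{sec:disc} closes with some comments. The Appendix contains the proofs.

\section{Main results}\label{sec:main}

A directed graph on $n\ge4$ nodes has independent edge weights $a_{i,j}$, $i\ne j$, with
\[
\E a_{i,j}=\mu(\pi_{i,j}),\qquad \pi_{i,j}=\alpha_i^*+\beta_j^*\in[-Q_n,Q_n],
\]
where $\mu$ is a known function that does not depend on $n$. As in PHL's proofs, $|a_{i,j}|\le1$. We fix $\beta_n=0$, write $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{n-1})^\top$, and denote the true value by $\theta^*$. The out-degrees and in-degrees are $d_i=\sum_{j\ne i}a_{i,j}$ and $b_j=\sum_{i\ne j}a_{i,j}$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm.

\subsection{The differentially private estimator}

Given a privacy parameter $\epsilon>0$, which may depend on $n$, put $\lambda=e^{-\epsilon/2}$ and $\kappa=4/\epsilon$. The published data are $\tilde d_i=d_i+\gamma_i$ and $\tilde b_j=b_j+\zeta_j$. The noise variables are independent of each other and of the graph. They have mass function $\frac{1-\lambda}{1+\lambda}\lambda^{|t|}$ on $\mathbb Z$ and variance $\sigma^2=2\lambda/(1-\lambda)^2$. For binary edges this release is $\epsilon$-edge differentially private. The moment equations are $F(\theta)=0$, where
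\begin{equation}\label{eq:F}
\begin{aligned}
F_i(\theta)&=\tilde d_i-\sum_{j\ne i}\mu(\alpha_i+\beta_j),&& i=1,\ldots,n,\\
F_{n+j}(\theta)&=\tilde b_j-\sum_{i\ne j}\mu(\alpha_i+\beta_j),&& j=1,\ldots,n-1.
\end{aligned}
\end{equation}

\subsection{Asymptotic properties}

Let $J_n\supseteq[-Q_n,Q_n]$ be an interval on which
\begin{equation}\label{eq:der}
0<m\le|\mu'|\le M,\qquad |\mu''|\le\eta_1,
\end{equation}
where $m$, $M$ and $\eta_1$ may depend on $n$. The parameter space is $\Theta=\{\theta:\alpha_i+\beta_j\in J_n\text{ for all }i\ne j\}$, and the estimator $\widehat\theta$ is a zero of $F$ in $\Theta$. For existence we need room around $\theta^*$:
\begin{equation}\label{eq:ball}
\P\big(\{\theta:\|\theta-\theta^*\|\le2r\}\subseteq\Theta\big)\to1,
\qquad r=\|[F'(\theta^*)]^{-1}F(\theta^*)\| .
\end{equation}
This is the assumption PHL work with. They print the interval as $[-Q_n-2r,Q_n+2r]$, but their Newton argument uses \eqref{eq:der} on the whole of this ball, and their Section 3 verifies it there.

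For $1\le i,j\le n$ define
\[
v_i=\sum_{j\ne i}|\mu'(\pi_{i,j})|,\quad v_{n+j}=\sum_{i\ne j}|\mu'(\pi_{i,j})|,\quad
u_i=\Var(d_i),\quad u_{n+j}=\Var(b_j).
\]
These are PHL's $v_{p,p}$ and $u_{p,p}$. Let $m_u=\min_{i\ne j}\Var(a_{i,j})$, $s_n^2=(2n-1)\sigma^2$, and
\[
\Lambda_n=\sqrt{n\log n}+\kappa\sqrt{\log n},\qquad
\rho_n=\frac{M^2\Lambda_n}{nm^3},\qquad \tau_n=\frac{s_n}{v_{2n}} .
\]
We begin with consistency.

\begin{theorem}\label{thm1}
Assume \eqref{eq:ball}, $\rho_n=o(1)$ and
\begin{equation}\label{eq:c1}
\frac{M^4\eta_1\Lambda_n}{nm^6}=o(1).
\end{equation}
If $\tau_n=O(\rho_n)$, then with probability tending to one $\widehat\theta$ exists and is unique, and
\begin{equation}\label{eq:rate}
\|\widehat\theta-\theta^*\|=O_p(\rho_n).
\end{equation}
\end{theorem}

This is Theorem 1 of PHL, except that they omit the condition $\tau_n=O(\rho_n)$. Since $\tau_n=O(\kappa/(m\sqrt n))$, the condition holds automatically when $\epsilon$ is fixed, and more generally when $\kappa=O((M/m)^2\sqrt{\log n})$. It excludes only cases in which the conclusion is false.

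\begin{proposition}\label{prop}
Assume \eqref{eq:c1}. If $\widehat\theta$ exists with probability tending to one and satisfies \eqref{eq:rate}, then $\tau_n=O(\rho_n)$.
\end{proposition}

The reason is that \eqref{eq:F} forces the fitted in-degree of node $n$ to equal $\sum_i\tilde d_i-\sum_{j<n}\tilde b_j$. This differs from $\E b_n$ by
\[
T=b_n-\E b_n+\sum_{i=1}^n\gamma_i-\sum_{j=1}^{n-1}\zeta_j ,
\]
which carries $2n-1$ noise variables. The next lemma describes $T$ jointly with the first few out-degrees. Here and below the probability space is enlarged when necessary.

\begin{lemma}\label{lem:normal}
For fixed $k$ there are independent standard normal variables $\xi_0,\ldots,\xi_k$, depending on $n$, such that
\[
T=(u_{2n}+s_n^2)^{1/2}\xi_0+O_p(1+\sigma),\qquad
\tilde d_i-\E d_i=u_i^{1/2}\xi_i+O_p(1+\sigma)\quad(1\le i\le k).
\]
\end{lemma}

With $\mathbf 1_k$ the vector of $k$ ones, the covariance matrices in the central limit theorem are
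\[
Z=\operatorname{diag}\Big(\frac{u_1}{v_1^2},\ldots,\frac{u_k}{v_k^2}\Big)+\frac{u_{2n}}{v_{2n}^2}\mathbf 1_k\mathbf 1_k^\top,
\qquad B=Z+\frac{s_n^2}{v_{2n}^2}\mathbf 1_k\mathbf 1_k^\top .
\]
They depend on $n$, so the mode of convergence has to be specified. We call $X_n$ \emph{asymptotically $N(0,\Sigma_n)$} if $X_n=\Sigma_n^{1/2}W_n+o_p(n^{-1/2})$, where $W_n\to N(0,I_k)$ in distribution. This is the meaning supplied by PHL's Lemmas 2 and 4. The following is their main result, Theorem 2.

\begin{theorem}\label{thm2}
Suppose that $\widehat\theta$ exists with probability tending to one and satisfies \eqref{eq:rate} with $\rho_n=o(1)$, and that
\begin{equation}\label{eq:c2}
\frac{M^6\eta_1\Lambda_n^2}{n^{3/2}m^9}=o(1).
\end{equation}
Fix $k\ge1$, and let $X_n$ consist of the first $k$ coordinates of $\widehat\theta-\theta^*$.

(i) If $\kappa\sqrt{\log n}/m_u=o(1)$, then $X_n$ is asymptotically $N(0,Z)$.

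(ii) In all cases, $X_n$ is asymptotically $N(0,B)$.
\end{theorem}

\begin{remark}\label{rem}
PHL's Lemma 2 also assumes $\max\Var(a_{i,j})/m_u=o(n)$ in case (i), and convergence of $s_n/v_{2n}^{1/2}$ in case (ii). Neither is needed here. The standardized form $B^{-1/2}X_n\to N(0,I_k)$, and its analogue for $Z$, follows whenever $nu_i/v_i^2$ is bounded away from zero for $i\le k$. By the Cauchy--Schwarz inequality, this is so if $\mu'(\pi_{i,j})^2\le C\Var(a_{i,j})$ for a constant $C$, as in the $p_0$ and Probit models.
\end{remark}

\section{Application}\label{sec:app}

In the Probit model the edges are binary and $\mu=\Phi$, the standard normal distribution function, with density $\phi$. Take $J_n=[-Q_n-\delta_n,Q_n+\delta_n]$ with $\delta_n=1/(1+Q_n)$. Then \eqref{eq:der} holds with $M=\eta_1=1$ and $m=\phi(Q_n+\delta_n)\asymp e^{-Q_n^2/2}$. Lemma \ref{lem:lin} in the Appendix gives $r=O_p(\rho_n+\tau_n)$, so \eqref{eq:ball} holds once $\rho_n+\tau_n=o(\delta_n)$. For a standard normal $\xi$ we also have
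\[
\phi(t)^2=\operatorname{Cov}(\xi,1\{\xi\le t\})^2\le\Phi(t)(1-\Phi(t)),
\]
so Remark \ref{rem} applies. Substituting in the two theorems gives the following.

\begin{corollary}
Let $\kappa=O(\sqrt{\log n})$ in the Probit model. If $e^{Q_n^2}=o((n/\log n)^{1/6})$, then $\|\widehat\theta-\theta^*\|=O_p(e^{3Q_n^2/2}\sqrt{\log n/n})$. If $e^{Q_n^2/2}=o(n^{1/18}/(\log n)^{1/9})$, then also $B^{-1/2}X_n\to N(0,I_k)$ in distribution.
\end{corollary}

The same model shows that PHL's Theorem 1 is false without a restriction on the noise. Take $\theta^*=0$, $Q_n=0$ and $\kappa=n^{1/4}$. Then $\rho_n\asymp\sqrt{\log n/n}$ and $\tau_n\asymp n^{-1/4}$, and all their hypotheses hold. A zero of $F$ satisfying \eqref{eq:rate} would lie in $\Theta$ with probability tending to one, contradicting Proposition \ref{prop}. The slip is in their bound on $r$, where $T$ is treated as if it carried a single noise variable.

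\section{Discussion}\label{sec:disc}

Besides Lemma \ref{lem:osc}, the proof uses three general results: Brouwer's theorem, Bernstein's inequality and a Berry--Esseen bound. It also gives slightly more than we have stated. The expansion \eqref{eq:exp} holds uniformly over all coordinates. When $\tau_n$ is not $O(\rho_n)$, the proof of Theorem \ref{thm1} gives the rate $\rho_n+\tau_n$, provided that \eqref{eq:ball} holds and $\eta_1(\rho_n+\tau_n)/m\to0$. This is consistent with the factor $1+\kappa$ in Theorem 1 of \citet{Yan}. Lemma \ref{lem:osc} is short because every pair of nodes is observed. Sparse designs call for arguments such as those of \citet{HLX}.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

By \eqref{eq:der}, $\mu'$ has constant sign on $J_n$. Negating $\mu$, the edge weights and the noise if necessary, we assume $\mu'>0$. We often use $(n-1)m\le v_p\le nM$ and $\rho_n\ge\Lambda_n/(nm)\ge1/(m\sqrt n)$.

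Summing geometric series, and noting that $\lambda=e^{-2/\kappa}$ and $\sigma^{-1}=\sqrt2\sinh(1/\kappa)$, gives
\begin{equation}\label{eq:lap}
\P(|\gamma_1|\ge t)\le2e^{-2t/\kappa},\qquad \sigma\le\kappa\le1+2\sigma,\qquad
\frac{\E|\gamma_1|^3}{\sigma^2}=\frac{1+4\lambda+\lambda^2}{1-\lambda^2}\le3(1+\sigma).
\end{equation}
We use two standard facts about a sum $S$ of independent centered variables $Y_1,\ldots,Y_N$.

\smallskip\noindent\emph{Bernstein's inequality} \citep[Theorem 2.8.1]{Ver}. If $\P(|Y_l|\ge t)\le2e^{-t/K}$ for all $l$ and $t\ge0$, then $\P(|S|\ge t)\le2\exp(-c\min\{t^2/(NK^2),t/K\})$ for an absolute $c>0$. Hence, if $N\ge n-1$, the largest of $2n$ such sums in absolute value is $O_p(K\sqrt{N\log n})$.

\smallskip\noindent\emph{The $L^1$ Berry--Esseen bound} \citep{Gold}. The $L^1$ distance between the distribution functions of $S$ and $N(0,\Var S)$ is at most $\sum_l\E|Y_l|^3/\Var S$. Hence, if $\E|Y_l|^3\le K\,\E Y_l^2$ for all $l$, the quantile coupling gives a standard normal $\xi$ with $\E|S-(\Var S)^{1/2}\xi|\le K$.

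\subsection{Proof of Theorem \ref{thm1}}

Consider the bipartite graph with sides $\{1,\ldots,n\}$ and $\{n+1,\ldots,2n\}$, in which $i\sim n+j$ exactly when $i\ne j$. Given symmetric edge weights $w_{p,q}$, its Laplacian is $(Lx)_p=\sum_{q\sim p}w_{p,q}(x_p-x_q)$.

\begin{lemma}\label{lem:osc}
If all edge weights are at least $m$, then every $x\in\R^{2n}$ satisfies
\[
\max_px_p-\min_px_p\le\frac{24}{nm}\|Lx\| .
\]
\end{lemma}

\begin{proof}
Let $x$ be largest at $p$ and smallest at $q$. Put $D=x_p-x_q$ and $Y=\|Lx\|/m$. We may assume $D>0$ and, after adding a constant to $x$, that $\|x\|=D/2$. The terms of $(Lx)_p$ are all nonnegative and those of $(Lx)_q$ are all nonpositive. Also $x^\top Lx=\sum_{\rm edges}w_{p',q'}(x_{p'}-x_{q'})^2$. Therefore
\[
\sum_{p'\sim p}(x_p-x_{p'})\le Y,\qquad \sum_{q'\sim q}(x_{q'}-x_q)\le Y,\qquad
\sum_{\rm edges}(x_{p'}-x_{q'})^2\le\frac{x^\top Lx}{m}\le nDY .
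\]

If $p$ and $q$ lie on the same side, they have $n-2$ common neighbors, and the first two bounds give $(n-2)D\le2Y$. Otherwise there are at least $(n-1)(n-2)$ walks $p\sim p'\sim q'\sim q$. Along each of them, by the Cauchy--Schwarz inequality,
\[
D^2\le3\big\{D(x_p-x_{p'})+(x_{p'}-x_{q'})^2+D(x_{q'}-x_q)\big\}.
\]
A given $p'$ or $q'$ occurs in at most $n$ walks, and a given middle edge in at most one. Summing over the walks gives $(n-1)(n-2)D^2\le9nDY$. In both cases $D\le24Y/n$, since $n\ge4$.
\end{proof}

We now write the moment equations on this graph. Represent $\theta$ by
\[
x_i=\alpha_i-\alpha_i^*,\qquad x_{n+j}=\beta_j^*-\beta_j .
\]
Then $x$ ranges over $\mathcal X=\{x\in\R^{2n}:x_{2n}=0\}$, $\|x\|=\|\theta-\theta^*\|$, and $\alpha_i+\beta_j=\pi_{i,j}+x_i-x_{n+j}$. For an array $g=(g_{i,j})_{i\ne j}$, let $\partial g\in\R^{2n}$ list its row sums and then its negated column sums. The coordinates of $\partial g$ sum to zero. Put $\tilde a_{i,j}=a_{i,j}-\E a_{i,j}$ and
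\[
y=\partial\tilde a+e,\qquad e=(\gamma_1,\ldots,\gamma_n,-\zeta_1,\ldots,-\zeta_{n-1},e_{2n})^\top,\qquad e_{2n}=-\sum_{p<2n}e_p .
\]
Thus $y_i=\tilde d_i-\E d_i$ for $i\le n$, and $y_{2n}=-T$. Up to signs, $F(\theta)=0$ consists of the first $2n-1$ coordinates of
\begin{equation}\label{eq:div}
\partial\big(\mu(\pi_{i,j}+x_i-x_{n+j})-\mu(\pi_{i,j})\big)=y .
\end{equation}
The last coordinate follows from the others, because both sides sum to zero.

From now on $L$ has weights $w_{i,n+j}=\mu'(\pi_{i,j})$, so its diagonal entries are the $v_p$. For $\theta\in\Theta$, Taylor's formula turns \eqref{eq:div} into
\begin{equation}\label{eq:taylor}
Lx+h(x)=y,\qquad\text{where }\|h(x)\|\le2(n-1)\eta_1\|x\|^2 .
\end{equation}
Here $h$ is continuous and its coordinates sum to zero. By Lemma \ref{lem:osc} and a dimension count, $L$ maps $\mathcal X$ bijectively onto the vectors with zero sum, and its inverse has norm at most $24/(nm)$. The vector $\ell=L^{-1}y$ solves the linearized equations, so $\|\ell\|=r$. The moment equations become
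\begin{equation}\label{eq:fix}
x=\ell-L^{-1}h(x),\qquad\text{where }\|L^{-1}h(x)\|\le48\eta_1\|x\|^2/m .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $z_p=y_p/v_p$. Then $\max_p|\ell_p-(z_p-z_{2n})|=O_p(\rho_n/\sqrt n)$ and $r=O_p(\rho_n+\tau_n)$.
\end{lemma}

\begin{proof}
Fix $p$. Put $c_q=w_{p,q}/v_q$ for $q\sim p$, and $c_q=0$ otherwise. Since $(Lz)_p=y_p-\sum_qc_qy_q$,
\[
[L(\ell-z)]_p=\sum_qc_qy_q=\sum_{i\ne j}(c_i-c_{n+j})\tilde a_{i,j}+\sum_{q<2n}(c_q-c_{2n})e_q .
\]
Each of the last two sums has independent centered terms, with coefficients at most $M/((n-1)m)$ in absolute value. Bernstein's inequality gives
\[
\|L(\ell-z)\|=O_p\Big(\frac{M}{nm}\big(n\sqrt{\log n}+\kappa\sqrt{n\log n}\big)\Big)=O_p\Big(\frac{M\Lambda_n}{m\sqrt n}\Big).
\]
The first claim follows from Lemma \ref{lem:osc} applied to $\ell-z$, because $\ell_{2n}=0$.

For the second claim it suffices to bound $z$. We have $\|\partial\tilde a\|=O_p(\sqrt{n\log n})$ by Bernstein's inequality, $\max_{q<2n}|e_q|=O_p(\kappa\log n)$ by \eqref{eq:lap}, and $\E e_{2n}^2=s_n^2$. As $\kappa\le1+2\sigma$,
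\[
\|z\|=O_p\Big(\rho_n+\tau_n+\frac{\sigma\log n}{nm}\Big).
\]
The third term is absorbed by the first two, since
\[
(\rho_n+\tau_n)^2\ge\rho_n\tau_n\ge\frac{M\sigma}{nm^2}\cdot\frac{\sigma\sqrt n}{nM}=\sqrt n\Big(\frac{\sigma}{nm}\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma \ref{lem:lin} gives $r=O_p(\rho_n)$, and \eqref{eq:c1} gives $\eta_1\rho_n/m\to0$. So, with probability tending to one, $192\eta_1r/m\le1$ and the event in \eqref{eq:ball} occurs. By \eqref{eq:fix}, the continuous map $x\mapsto\ell-L^{-1}h(x)$ then sends $\{x\in\mathcal X:\|x\|\le2r\}$ into itself. Brouwer's theorem provides a fixed point, which is a zero of $F$ with $\|\widehat\theta-\theta^*\|\le2r=O_p(\rho_n)$.

If $x$ and $x'$ represent two zeros in $\Theta$, subtract their equations \eqref{eq:div}. By the mean value theorem, $L'(x-x')=0$ for a Laplacian $L'$ with weights at least $m$. Lemma \ref{lem:osc} gives $x=x'$.
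\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Let $i\le k<n$. Remove from $\tilde d_i-\E d_i$ the two terms $\tilde a_{i,n}$ and $\gamma_i$ that it shares with $T$. This changes it by $O_p(1+\sigma)$, and leaves a sum whose standard deviation is within $1$ of $u_i^{1/2}$. These $k$ sums and $T$ are mutually independent. By \eqref{eq:lap} and $|\tilde a_{i,j}|\le2$, the $L^1$ Berry--Esseen bound applies to each with $K=3(1+\sigma)$. Carrying out the $k+1$ couplings independently proves the lemma.
\end{proof}

In the remaining proofs, $x$ represents $\widehat\theta$.

\begin{proof}[Proof of Proposition \ref{prop}]
The last coordinate of \eqref{eq:taylor}, together with \eqref{eq:c1}, gives
\[
|T|/v_{2n}\le\|x\|+2\eta_1\|x\|^2/m=O_p(\rho_n).
\]
Since $(1+\sigma)/v_{2n}=O(\rho_n)$, Lemma \ref{lem:normal} yields $\tau_n|\xi_0|=O_p(\rho_n)$. As $\xi_0$ is standard normal, $\tau_n=O(\rho_n)$.
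\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Condition \eqref{eq:c2} gives $\sqrt n\,\eta_1\rho_n^2/m\to0$. So \eqref{eq:fix} and Lemma \ref{lem:lin} yield
\begin{equation}\label{eq:exp}
\max_p\Big|x_p-\frac{y_p}{v_p}-\frac{T}{v_{2n}}\Big|=O_p\Big(\frac{\eta_1\rho_n^2}{m}+\frac{\rho_n}{\sqrt n}\Big)=o_p(n^{-1/2}).
\end{equation}
By Lemma \ref{lem:normal},
\[
X_n=G+O_p\Big(\frac{1+\sigma}{\min_pv_p}\Big)+o_p(n^{-1/2}),\qquad
G_i=\frac{u_i^{1/2}}{v_i}\xi_i+\frac{(u_{2n}+s_n^2)^{1/2}}{v_{2n}}\xi_0 ,
\]
and $G$ has exactly the law $N(0,B)$.

It remains to check that the middle term is $o_p(n^{-1/2})$. First, $\sqrt n/\min_pv_p=O(\rho_n)\to0$. Next, the left side of \eqref{eq:c2} is that of \eqref{eq:c1} multiplied by $\sqrt n\rho_n\ge1/m\ge1/\mu'(0)$. So \eqref{eq:c1} holds, and $\tau_n=O(\rho_n)$ by Proposition \ref{prop}. Since $|\mu(\pi_{i,j})|\le1$, any two of the $\pi_{i,j}$ differ by at most $2/m$. Any two weights therefore differ by at most $2\eta_1/m$, and $v_{2n}/v_p\le1+2\eta_1/m^2$. Hence
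\[
\frac{\sqrt n\,\sigma}{\min_pv_p}\le\tau_n\Big(1+\frac{2\eta_1}{m^2}\Big)=O\Big(\rho_n+\frac{\sqrt n\,\eta_1\rho_n^2}{m}\Big)\to0 .
\]
This proves (ii).

In case (i), $m_u\le1$ gives $s_n^2/u_{2n}=O(\kappa^2/m_u)\to0$. Thus $Z\preceq B\preceq(1+o(1))Z$ in the positive semidefinite order, and $Z^{-1/2}G\to N(0,I_k)$ in distribution.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Chen(2023)]{Chen}
Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

\bibitem[Diaconis and Stroock(1991)]{DS}
Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.

\bibitem[Dwork et al.(2006)]{Dwork}
Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284. Springer.

\bibitem[Gao et al.(2023)]{GSZ}
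Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley--Terry--Luce model. \emph{Inf. Inference} 12, 1073--1140.

\bibitem[Goldstein(2010)]{Gold}
Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 1672--1689.

\bibitem[Han et al.(2026)]{HLX}
Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Hillar et al.(2012)]{HLW}
Hillar, C. J., Lin, S. and Wibisono, A. (2012). Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

\bibitem[Karwa and Slavkovi\'c(2016)]{KS}
Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} 44, 87--112.

\bibitem[Li and Xu(2026)]{LX}
Li, Y. and Xu, H. (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.

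\bibitem[Pan et al.(2022)]{PHL}
Pan, L., Hu, J. and Li, P. (2022). Differentially private estimation in a class of directed network models. arXiv:2201.09648.

\bibitem[Simons and Yao(1999)]{SY}
Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann. Statist.} 27, 1041--1060.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wu et al.(2026)]{WWY}
Wu, Z., Wang, Q. and Yan, T. (2026). Inference in covariate-adjusted bipartite network models. arXiv:2603.29485.

\bibitem[Yan(2021)]{Yan}
Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. \emph{Statist. Sinica} 31, 2031--2050. arXiv:1705.01715.

\bibitem[Yan et al.(2016)]{YLZ}
Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. \emph{Ann. Statist.} 44, 31--57.
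\end{thebibliography}

\end{document}
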